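# Large deviations for the largest singular value of non-Hermitian matrices with arbitrary i.i.d. entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix with i.i.d. entries of arbitrary law, and let $R$ be the Euclidean norm of one row. For every level $t$ that is large compared with the truncated mean and variance of a row, we prove
$$\mathbb P(\|A\|>(1+\varepsilon)t)\le Cn\big(\mathbb P(R>t)+e^{-n/\varepsilon}\big),\qquad \mathbb P(\|A\|\le(1+\varepsilon)t)\ge \tfrac12 e^{-C(\log n)^Cn\mathbb P(R>t)},$$
where $C$ depends only on $\varepsilon$. At these levels, both tails of the largest singular value thus reduce to the tail of a sum of i.i.d. variables. For directed Erdős–Rényi networks with fixed mean degree $d$, this holds for every weight law and all large $t$. For centered Weibull weights of shape $\alpha$, Han's rate functions extend from fixed $d$ to $n^{-o(1)}\le d\ll(\log n)^{1\vee(2/\alpha)}$. We also find the upper tail for $t\gg\sqrt d$ at all speeds from $\log n$ to $n$.

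## 1. Introduction

### 1.1. Main results

The adjacency matrix of a weighted Erdős–Rényi digraph is $Z=X\odot Y$, where $X$ is an $n\times n$ matrix of independent $\mathrm{Bernoulli}(d/n)$ variables and $Y$ is an independent matrix of i.i.d. weights. Han [H] computed the upper and lower tail exponents of its largest singular value $\|Z\|$ when $d$ is fixed and $\mathbb P(|Y_{11}|\ge y)\asymp e^{-y^\alpha}$. His results concern constant multiples of the typical value. They rest on separate arguments for $\alpha>2$, where stars dominate, and $\alpha\le2$, where single edges do.

We show that these results follow from one comparison, which holds for every entry law and every density.

Let $A$ be an $n\times n$ matrix whose entries are independent copies of a complex random variable $\xi$. The law of $\xi$ may depend on $n$. Put
$$R=\Big(\sum_{j=1}^n|A_{1j}|^2\Big)^{1/2},$$
and let $N_A(s)$ be the number of singular values of $A$ larger than $s$. The rows are independent and have norm at most $\|A\|$, so
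$$\mathbb P(\|A\|>t)\ge\tfrac12\min\{1,n\mathbb P(R>t)\},\qquad \mathbb P(\|A\|\le t)\le e^{-n\mathbb P(R>t)}.\tag{1.1}$$
We reverse both inequalities at the following levels.

**Definition 1.1.** A level $t>0$ is *$\eta$-admissible* if
$$n\,\mathbb E\min\{|\xi|^2,t^2\}\le\eta t^2\qquad\text{and}\qquad n\,\big|\mathbb E\,\xi\mathbf 1_{|\xi|\le t}\big|\le\eta t .$$

If $\mathbb E\xi=0$, it suffices that $t^2\ge n\mathbb E|\xi|^2/\eta$. If $A=Z$ with $d$ and the weight law fixed, dominated convergence shows that every $t$ above a constant independent of $n$ is $\eta$-admissible. No moments or centering are needed in that case.

#### 1.1.1. Arbitrary entries

**Theorem 1.2.** For each $\varepsilon\in(0,1)$ there are $\eta,C>0$, depending only on $\varepsilon$, such that for every $n$, every law of $\xi$ and every $\eta$-admissible $t$,
$$\mathbb P(\|A\|>(1+\varepsilon)t)\le\mathbb E N_A((1+\varepsilon)t)\le Cn\big(\mathbb P(R>t)+e^{-n/\varepsilon}\big).$$

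**Theorem 1.3.** For each $\varepsilon\in(0,1)$ there are $\eta,C>0$, depending only on $\varepsilon$, such that for every $n\ge3$, every law of $\xi$ and every $\eta$-admissible $t$,
$$\mathbb P(\|A\|\le(1+\varepsilon)t)\ge\tfrac12\exp\big(-C(\log n)^C\,n\,\mathbb P(R>t)\big).$$

Consequently a rate function for one row gives both rate functions for the matrix.

**Corollary 1.4.** Let $\lambda_n>0$ be such that, for all $s,\eta>0$, the level $s\lambda_n$ is $\eta$-admissible for large $n$. Suppose that $\mathbb P(R>s\lambda_n)=n^{-I(s)+o(1)}$ for all $s>0$, with $I$ finite. At every continuity point $s$ of $I$,
$$\lim_{n\to\infty}-\frac{\log\mathbb P(\|A\|\ge s\lambda_n)}{\log n}=I(s)-1\qquad\text{if }I(s)\ge1,$$
$$\lim_{n\to\infty}\frac1{\log n}\log\log\frac1{\mathbb P(\|A\|\le s\lambda_n)}=1-I(s)\qquad\text{if }I(s)<1 .$$

For $Z$ with fixed $d$ and any fixed weight law, the admissibility hypothesis holds whenever $\lambda_n\to\infty$.

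#### 1.1.2. Weibull weights

Now let the weights have a fixed law, and let $d=d_n$ vary, with
$$\mathbb EY_{11}=0,\qquad-\log\mathbb P(|Y_{11}|>y)\sim y^\alpha\quad(y\to\infty),\qquad n^{-o(1)}\le d\le n.\tag{1.2}$$
For $\alpha>2$ put $b_\alpha=2^{1/\alpha}\alpha^{-1/2}(\alpha-2)^{1/2-1/\alpha}$. For $t^2>d$ define
$$J(t)=\begin{cases}b_\alpha^{-2}\,t^2\big(\log(t^2/d)\big)^{1-2/\alpha},&\alpha>2,\\ t^\alpha,&0<\alpha\le2.\end{cases}$$

**Theorem 1.5.** Assume (1.2). Let $t=t_n$ satisfy, for some constant $c>0$,
$$t^2/d\to\infty,\qquad c\log n\le J(t)\le n/c.\tag{1.3}$$

1. If $\liminf J(t)/\log n>1$, then $-\log\mathbb P(\|Z\|\ge t)\sim J(t)-\log n$.
2. If $\limsup J(t)/\log n<1$, then $\log\log\big(1/\mathbb P(\|Z\|\le t)\big)\sim\log n-J(t)$.

**Corollary 1.6.** Assume (1.2) and $d\ll(\log n)^{1\vee(2/\alpha)}$. Put
$$\lambda_n=\frac{b_\alpha(\log n)^{1/2}}{\big(\log\frac{\log n}{d}\big)^{1/2-1/\alpha}}\quad(\alpha>2),\qquad\lambda_n=(\log n)^{1/\alpha}\quad(\alpha\le2).$$
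Then the conclusions of Corollary 1.4 hold for $Z$ with $I(s)=s^{\alpha\wedge2}$.

For fixed $d$ and $s=1\pm\delta$, these are the four tail theorems of [H].

**Remark 1.7.** The restrictions above reflect actual obstructions.

(i) Admissibility cannot be omitted. For random signs, $R=\sqrt n$ while $\|A\|\sim2\sqrt n$. For $\xi\equiv1$, $R=\sqrt n$ while $\|A\|=n$. We make no claim at levels comparable with the typical row norm.

(ii) An exponential error term is needed in Theorem 1.2. For random signs and $t=\sqrt{n/\eta}$ with $\eta<1$, we have $\mathbb P(R>t)=0$. However, the first $k=\lceil4/\eta\rceil$ rows consist of ones with probability $2^{-kn}$, and then $\|A\|\ge2t$.

(iii) For $\alpha\le2$, the upper limit on $d$ in Corollary 1.6 is optimal. Suppose $d\asymp\lambda_n^2$. With high probability some row has an entry of size $(1-o(1))\lambda_n$ in its left half. The right half of the first such row has squared norm of order $d$. So $\|Z\|\ge(1+c')\lambda_n$ with high probability, for some $c'>0$.

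### 1.2. Extension to rectangular matrices

**Theorem 1.8.** Let $A$ be $m\times n$ with $1\le m\le n$, and define $R$ and admissibility as before. Then Theorem 1.2 holds with $Cm$ in place of $Cn$, and Theorem 1.3 holds as stated.

We give the proofs in this generality. The bounds (1.1) hold with $m$ in place of $n$, so the upper tail comparison is two-sided for every aspect ratio. Corollaries 1.4 and 1.6 and Theorem 1.5 hold unchanged when $m=n^{1-o(1)}$.

### 1.3. Related results

#### 1.3.1. Hermitian matrices

Krivelevich and Sudakov [KS] related the largest eigenvalue of a sparse random graph to its maximum degree, and [BBG] obtained the corresponding large deviations. For bounded weights, typical outliers at logarithmic mean degree are described in [ADK, TY]. Large deviations at fixed mean degree were established for Gaussian weights in [GN] and for Weibull weights in [GHN]. Augeri and Basak [AB] treat sub-Gaussian weights with $\log n\ll d\ll n$ at levels of order $\sqrt d$, a regime complementary to ours.

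The Hermitian analogue of Theorem 1.2 is false. For Gaussian weights and fixed $d$, triangles produce an eigenvalue above $\sqrt{2(1+\delta)\log n}$ with probability at least $n^{-3(1+\delta)/4+o(1)}$ [GN]. Rows would predict $n^{-\delta+o(1)}$, which is smaller when $\delta>3$.

#### 1.3.2. Non-Hermitian matrices

The closest work is [H], which observed that splitting each vertex into an outgoing and an incoming copy removes this clique effect.

For arbitrary centered i.i.d. entries, Seginer [S] bounded $\mathbb E\|A\|$ by a universal constant times the expected largest row or column norm. Estimates up to constants for inhomogeneous entries appear in [LHY] and, recently, [M]. A constant factor in the level does not preserve rate functions. Theorem 1.2 is a version of Seginer's comparison for tail probabilities, with factor $1+\varepsilon$ at admissible levels. The typical extreme singular values of sparse matrices with polynomial tails are studied in [AT].

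### 1.4. Notations

Rows and columns are the *vertices* of the complete bipartite graph $K_{m,n}$. The edge $a=ij$ carries the entry $A_{ij}$ and has *mass* $x_a=|A_{ij}|^2$. The mass of a set of edges is the sum of their masses. We write $x_1,x_2,\dots$ for independent copies of $|\xi|^2$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

The *dilation* of $A$ is the Hermitian matrix $\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$, indexed by the vertices. Its spectrum is symmetric, and its positive eigenvalues are the nonzero singular values of $A$.

Unless stated otherwise, constants depend only on $\varepsilon$.

### 1.5. Organization

Section 2 outlines the argument and Section 3 develops the tools. Sections 4 and 5 prove the upper and lower tail estimates. Section 6 derives the rate functions. The estimates for sums of independent variables are proved in the appendix, Section 7.

## 2. Overview of proof

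### 2.1. Stopped walks

As in [S], we compare walks on a graph with a star that carries the same weights. A trace of fixed order, however, compares moments and not tails. We therefore iterate the eigenvalue equation along each walk only until the edges that it has crossed at least twice have mass greater than $1$.

This rule has three effects. Before stopping, the repeated edges form a matrix of Hilbert–Schmidt norm at most $1$, so they cause no exponential growth. At stopping, their weights would form a row of norm greater than $1$. Finally, edges crossed once do not influence the rule, so the cancellations due to centering survive.

We count walks through their empirical Markov chain, a standard device from the method of types. The bipartite structure, which is the vertex splitting of [H], gives the identity (3.2) and with it the factor $1+\varepsilon$.

### 2.2. Deletion and resampling

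For the lower tail, we show that deleting about $n\mathbb P(R>t)$ vertices, up to logarithmic factors, typically brings the norm below $(1+\varepsilon)t$. In the spirit of [KS, GHN], we separate heavy vertices from light ones. The light part is controlled by the nonbacktracking estimate of [BBK]. Restoring the deleted rows and columns then costs a factor $1/2$ each, by the barrier method of [BSS].

## 3. Properties of walks and networks

### 3.1. Reduction to bounded centered entries

We mostly work under the assumptions
$$0<\varepsilon\le\tfrac1{10},\qquad\mathbb E\xi=0,\qquad|\xi|\le1,\qquad n\mathbb E|\xi|^2\le\eta,\tag{3.1}$$
and we then write
$$u=\mathbb P(R^2>1-\varepsilon).$$

**Proposition 3.1.** For each $\varepsilon\in(0,\frac1{10}]$ there are $\eta,C>0$ such that, under (3.1),

(a) $\mathbb EN_A(e^{4\varepsilon})\le Cm(u+e^{-n/\varepsilon})$;

(b) $\mathbb P(\|A\|\le e^{4\varepsilon})\ge\frac12\exp(-C(\log n)^Cnu)$ for $n\ge3$.

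*Proof of Theorems 1.2, 1.3 and 1.8, given Proposition 3.1.* By scaling, let $t=1$. Take $\varepsilon\le1/10$ and $\eta$ small. Put $\rho=\mathbb P(|\xi|>1)\le\eta/n$. Then $\mathbb P(R>1)\ge1-(1-\rho)^n\ge n\rho/2$.

Let $\xi'$ have the law of $\xi$ conditioned on $|\xi|\le1$. Form $A'$ by replacing each entry of modulus greater than $1$ with an independent copy of $\xi'$. The entries of $A'$ are i.i.d. copies of $\xi'$, they satisfy $|A'_{ij}|\le|A_{ij}|$, and
$$\mathbb E\operatorname{rank}(A-A')\le mn\rho\le2m\mathbb P(R>1).$$
Hence, for every $s>0$,
$$\mathbb EN_A(s)\le\mathbb EN_{A'}(s)+2m\mathbb P(R>1),$$
$$\mathbb P(\|A\|\le s)\ge(1-\rho)^{mn}\,\mathbb P(\|A'\|\le s)\ge e^{-4m\mathbb P(R>1)}\,\mathbb P(\|A'\|\le s).$$

Let $\mu=\mathbb E\xi'$. Admissibility gives $n|\mu|\le2\eta$ and $n\mathbb E|\xi'|^2\le2\eta$. If $2\eta\le\varepsilon$, the matrix with entries $A''_{ij}=(A'_{ij}-\mu)/(1+\varepsilon)$ satisfies (3.1) with $2\eta$ in place of $\eta$.

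Its first row has norm $R''\le(R+2\eta)/(1+\varepsilon)$. Since $(1+\varepsilon)\sqrt{1-\varepsilon}>1$, for small $\eta$ the event $R''^2>1-\varepsilon$ implies $R>1$. The singular values satisfy $\sigma_i(A')\le(1+\varepsilon)\sigma_i(A'')+2\eta$, so $N_{A'}(e^{6\varepsilon})\le N_{A''}(e^{4\varepsilon})$. Apply Proposition 3.1 to $A''$ and rename $\varepsilon$. ∎

### 3.2. Stopped walks

Assume (3.1), and let $H$ be the dilation of $A$. A walk $\gamma=(v_0,\dots,v_L)$ in $K_{m,n}$ has weight $w(\gamma)=\prod_{s=1}^LH_{v_{s-1}v_s}$. Its *table* $\ell=(\ell_a)$ records how often each edge is crossed, in either direction. Its *load* is
$$\sum_{a:\ \ell_a\ge2}x_a .$$

Put $L_0=\lceil n/\varepsilon^2\rceil$. A walk of length $1\le L\le L_0$ is *stopped* if all its proper initial segments have load at most $1$, and either its own load exceeds $1$ or $L=L_0$. Let $T_L(v,v')$ be the sum of $w(\gamma)$ over stopped walks of length $L$ from $v$ to $v'$.

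**Lemma 3.2.** We have $N_A(e^{4\varepsilon})\le\varepsilon^{-1}\sum_{L=1}^{L_0}e^{-7\varepsilon L}\|T_L\|_{\rm HS}^2$.

*Proof.* Let $Hf=\sigma f$ with $\|f\|_2=1$ and $\sigma>e^{4\varepsilon}$. Start from $f(v)=\sigma^{-1}\sum_{v'}H_{vv'}f(v')$, and substitute this equation again at the endpoint of every walk that has not stopped. After at most $L_0$ steps we obtain $f=\sum_L\sigma^{-L}T_Lf$. By Cauchy–Schwarz,
$$1\le\Big(\sum_Le^{-4\varepsilon L}\|T_Lf\|_2\Big)^2\le\varepsilon^{-1}\sum_Le^{-7\varepsilon L}\|T_Lf\|_2^2 .$$
Sum over an orthonormal family of $N_A(e^{4\varepsilon})$ such eigenvectors. ∎

For a table $\ell$ with sum $L$, put $D_v=\sum_{a\ni v}\ell_a$, and $z_a=D_iD_j/L$ for $a=ij$. The numbers $D_v$ sum to $L$ on each side of the bipartite graph. Therefore
$$\sum_az_a=L.\tag{3.2}$$
Define $\psi(0,z)=1$ and $\psi(k,z)=(ez/k)^{k/2}$ for $k\ge1$. Maximizing over real $k$ gives $\psi(k,z)\le e^{z/2}$. Define also
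$$\phi(0,y)=1,\qquad\phi(1,y)=\sqrt y,\qquad\phi(k,y)=\min\{1,y\}\quad(k\ge2).$$
Checking the cases, and using $\min\{1,y\}\le\sqrt y$, we see that
$$\phi(k,y)\phi(k',y)\le y\qquad\text{whenever }k+k'\ge2.\tag{3.3}$$

**Lemma 3.3.** Fix a vertex $v_0$ and a table $\ell$ with sum $L$. The sum of $|w(\gamma)|$ over stopped walks from $v_0$ with table $\ell$ is at most
$$eL^{3/2}e^{-L/2}\prod_a\psi(\ell_a,z_a)\,\phi(\ell_a,eLx_a).$$

*Proof.* Consider the Markov chain on $\{v:D_v>0\}$ that starts at $v_0$ and moves from $v$ to $v'$ with probability $\ell_{vv'}/D_v$. It follows a given walk with table $\ell$ with probability
$$\frac{\prod_a\ell_a^{\ell_a}}{\prod_{s=0}^{L-1}D_{v_s}}=\sqrt{\frac{D_{v_L}}{D_{v_0}}}\prod_{a=ij}\Big(\frac{\ell_a^2}{D_iD_j}\Big)^{\ell_a/2},$$
where the products over $a$ run over the support of $\ell$. The square root is at least $L^{-1/2}$. So there are at most $\sqrt L\prod_a(Lz_a/\ell_a^2)^{\ell_a/2}$ such walks. Each has $|w(\gamma)|=\prod_ax_a^{\ell_a/2}$, so the sum in question is at most
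$$\sqrt L\,e^{-L}\prod_a\psi(\ell_a,z_a)\,\psi(\ell_a,Lx_a).\tag{3.4}$$

We may assume that some stopped walk has table $\ell$. Its load before the last step is at most $1$. Hence the edges with $\ell_a\ge2$ have total mass at most $1$, after we set aside at most one edge, which has $\ell_a=2$.

For $k\in\{0,1\}$ we have $\psi(k,y)=\phi(k,ey)$. For $k\ge2$ we have $\psi(k,y)\le e^{y/2}\phi(k,ey)$: this is clear if $ey\ge1$, and otherwise $\psi(k,y)\le ey$. For the edge set aside, $x_a\le1$ gives $\psi(2,Lx_a)\le eL\,\phi(2,eLx_a)$. Together these yield
$$\prod_a\psi(\ell_a,Lx_a)\le eL\,e^{L/2}\prod_a\phi(\ell_a,eLx_a).$$
Insert this in (3.4). ∎

**Lemma 3.4.** There is a constant $C_1$ such that, for all $z,z'\ge0$,
$$F(z,z'):=\sum_{k+k'\ge2}\psi(k,z)\psi(k',z')\le C_1\big(e^{(1+\varepsilon)(z+z')/2}-1\big).$$

*Proof.* We have
$$\psi(k,z)=(1+\varepsilon)^{-k/2}\psi(k,(1+\varepsilon)z)\le(1+\varepsilon)^{-k/2}e^{(1+\varepsilon)z/2}.$$
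Thus $F(z,z')\le Ce^{(1+\varepsilon)(z+z')/2}$, which suffices when $z+z'\ge1$. Each term of $F$ is homogeneous of degree $(k+k')/2\ge1$ in $(z,z')$. So $F(z,z')\le(z+z')F(1,1)$ when $z+z'\le1$, which covers the remaining case. ∎

### 3.3. Two spectral estimates

We use two results from [BBK]. The nonbacktracking matrix of an $N\times N$ Hermitian matrix $H$ is indexed by ordered pairs, and its $((i,j),(k,l))$ entry is $H_{kl}\mathbf 1_{j=k}\mathbf 1_{i\ne l}$.

* **[BBK, Theorem 2.5], with $q=2$ and $\kappa=1$.** There are absolute constants $\lambda\ge2$ and $N_0$ with the following property. Let $N\ge N_0$, and let the entries on and above the diagonal be independent and centered, with $|H_{ij}|\le1/2$ and $\mathbb E|H_{ij}|^2\le1/N$. Then, with probability at least $1-1/N$, the nonbacktracking matrix has spectral radius less than $\lambda$.
* **[BBK, Lemma 4.1].** For real $s>\max|H_{ij}|$, put
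$$H(s)_{ij}=\frac{sH_{ij}}{s^2-|H_{ij}|^2},\qquad M(s)=\operatorname{diag}\Big(1+\sum_j\frac{|H_{ij}|^2}{s^2-|H_{ij}|^2}\Big)_i.$$
Then $M(s)-H(s)$ is singular if and only if $s$ is an eigenvalue of the nonbacktracking matrix.

The next lemma is a regularization bound of the kind proved for graphs in [LLV]. Its proof restricts the positivity argument of [BBK, Proposition 4.2] to a subset of vertices; compare [ADK].

**Lemma 3.5.** There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$, and let $S$ be an $n\times n$ matrix with centered i.i.d. entries such that $|S_{ij}|\le\delta$ and $n\mathbb E|S_{ij}|^2\le\delta^2$. With probability at least $1-1/n$, the submatrix formed by the rows and columns of Euclidean norm at most $\delta$ has operator norm at most $C_0\delta$.

*Proof.* Let $H$ be the dilation of $S/(2\delta)$, and work on the event in the first quoted result. The Hermitian matrix $M(s)-H(s)$ is invertible for all $s\ge\lambda$ and tends to the identity as $s\to\infty$. So it is positive definite at $s=\lambda$.

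At a retained vertex $i$ we have $\sum_j|H_{ij}|^2\le1/4$. Hence $M(\lambda)_{ii}\le2$ and
$$\sum_j|\lambda H(\lambda)_{ij}-H_{ij}|=\sum_j\frac{|H_{ij}|^3}{\lambda^2-|H_{ij}|^2}\le1 .$$
The restriction of $H$ to the retained vertices therefore has largest eigenvalue at most $2\lambda+1$. This restriction is the dilation of our submatrix divided by $2\delta$. ∎

The last lemma uses the upper barrier of [BSS], which was adapted to random rows in [SV].

**Lemma 3.6.** Let $G$ be a $k\times n'$ matrix, where $k,n'\le n$, with centered i.i.d. entries of variance at most $\eta/n$. Then $\mathbb P(\|G\|\le\sqrt{8\eta})\ge2^{-k}$.

*Proof.* Let $y_1^*,\dots,y_k^*$ be the rows. Put $M_i=\sum_{l\le i}y_ly_l^*$, $\Delta=4\eta/n$ and $s_i=4\eta+i\Delta$. Let $\mathcal G_i$ be the event that $s_i-M_i$ is positive definite and $\operatorname{tr}(s_i-M_i)^{-1}\le1/\Delta$. The event $\mathcal G_0$ always holds.

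On $\mathcal G_i$, the matrix $Q=(s_{i+1}-M_i)^{-1}$ satisfies
$$\operatorname{tr}Q+\Delta\operatorname{tr}Q^2\le\operatorname{tr}(s_i-M_i)^{-1}\le1/\Delta.$$
With $y=y_{i+1}$, the variable
$$V=y^*Qy+\frac{y^*Q^2y}{\Delta\operatorname{tr}Q^2}$$
has conditional mean at most $2\eta/(n\Delta)=1/2$. So $V<1$ with conditional probability at least $1/2$.

In that case $y^*Qy<1$, so $s_{i+1}-M_{i+1}$ is positive definite. By the Sherman–Morrison formula,
$$\operatorname{tr}(s_{i+1}-M_{i+1})^{-1}=\operatorname{tr}Q+\frac{y^*Q^2y}{1-y^*Qy}\le\operatorname{tr}Q+\Delta\operatorname{tr}Q^2\le1/\Delta.$$
Thus $\mathbb P(\mathcal G_k)\ge2^{-k}$. On $\mathcal G_k$ we have $\|G\|^2<s_k\le8\eta$. ∎

## 4. Upper tail estimate

We prove Proposition 3.1(a).

### 4.1. Pairs of stopped walks

Fix $L\le L_0$. We have
$$\mathbb E\|T_L\|_{\rm HS}^2=\sum_{\gamma,\gamma'}\mathbb E\Big[w(\gamma)\overline{w(\gamma')}\,\mathbf 1\{\gamma\text{ and }\gamma'\text{ are stopped}\}\Big],$$
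where the walks have length $L$, a common starting vertex and a common endpoint. Let $\ell,\ell'$ be their tables.

If $\ell_a+\ell'_a=1$ for some edge $a$, the indicator does not depend on the entry at $a$. That entry, or its conjugate, occurs exactly once in the product, so the expectation vanishes.

For the remaining pairs, let $\Gamma$ be the support of $\ell+\ell'$ and let $r=|\Gamma|$. Every edge of $\Gamma$ has $\ell_a+\ell'_a\ge2$, so $1\le r\le L$. Also $\Gamma$ is connected, so it spans at most $r+1$ vertices.

Define $\chi_L(s)=\mathbf 1_{s>1}$ for $L<L_0$, and $\chi_{L_0}\equiv1$. If $\gamma$ is stopped, then $\chi_L(\sum_{a\in\Gamma}x_a)=1$. Apply Lemma 3.3 to both walks and use (3.3). The pairs with a given starting vertex and given tables contribute at most
$$e^2L^3e^{-L}\Big(\prod_a\psi(\ell_a,z_a)\psi(\ell'_a,z'_a)\Big)(eL)^rq_{r,L},\tag{4.1}$$
where
$$q_{r,L}=\mathbb E\big[x_1\cdots x_r\,\chi_L(x_1+\dots+x_r)\big].$$

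### 4.2. Summation over tables

Fix $r$. We sum (4.1) in three steps.

*The vertex set.* The vertex set $U$ of $\Gamma$ consists of one row and at most $r$ further vertices. Since $m+n\le2L_0$ and $r\le L_0$, the number of choices is at most
$$m\sum_{j\le r}\binom{2L_0}j\le m\Big(\frac{2eL_0}r\Big)^r\le m\,\frac{(4en/\varepsilon^2)^r}{r!}.$$
There are then at most $r+1\le2^r$ starting vertices.

*The vectors $D$ and $D'$.* Together they consist of $2|U|\le4r$ nonnegative integers with sum $4L$. For any $y\in(0,1)$, the number of such lists is at most $y^{-4L}(1-y)^{-4r}$. Taking $y=e^{-\varepsilon/4}$ gives the bound $e^{\varepsilon L}C_2^r$.

*The tables.* The numbers $z_a$ and $z'_a$ are now fixed. Enlarge the sum to all pairs of arrays $(\ell,\ell')$ whose joint support has size $r$ and which have no edge with $\ell_a+\ell'_a=1$. By Lemma 3.4 and (3.2),
$$\sum_{\ell,\ell'}\prod_a\psi(\ell_a,z_a)\psi(\ell'_a,z'_a)\le C_1^r\prod_a\big(1+C_1^{-1}F(z_a,z'_a)\big)\le C_1^re^{(1+\varepsilon)L}.$$

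The factor $e^L$ cancels the factor $e^{-L}$ in (4.1). We conclude that, for some $\Lambda=\Lambda(\varepsilon)\ge1$ that does not depend on $\eta$,
$$\mathbb E\|T_L\|_{\rm HS}^2\le e^2mL^3e^{2\varepsilon L}\sum_{r\ge1}\frac{(\Lambda Ln)^r}{r!}\,q_{r,L}.\tag{4.2}$$

### 4.3. Conclusion

Choose $\eta$ small in terms of $\varepsilon$ and $\Lambda$. For $L<L_0$, Lemma 7.2 bounds the sum in (4.2) by $Ce^{3\varepsilon L}(u+e^{-n/\varepsilon})$. For $L=L_0$, the sum is at most $e^{\Lambda\eta L_0}\le e^{\varepsilon L_0}$. Lemma 3.2 now gives
$$\mathbb EN_A(e^{4\varepsilon})\le Cm(u+e^{-n/\varepsilon})\sum_{L\ge1}L^3e^{-2\varepsilon L}+CmL_0^3e^{-4\varepsilon L_0}.$$
The series converges, and $L_0^3e^{-4\varepsilon L_0}\le Ce^{-\varepsilon L_0}\le Ce^{-n/\varepsilon}$. This proves Proposition 3.1(a). ∎

## 5. Lower tail estimate

We prove Proposition 3.1(b). Adding rows can only increase the norm, so we may take $m=n$. Put
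$$\delta=\frac{\varepsilon}{3C_0+2},\qquad k=\lceil2/\delta^2\rceil,\qquad K=2k,$$
and take $\eta\le\delta^2/5$ small enough for part (a) and Lemma 7.1.

### 5.1. Preliminary cases

We may assume that $n$ exceeds a constant $n_0(\varepsilon)$, which will not depend on $\eta$. Indeed, if $n\le n_0$ and $\eta\le1/(2n_0)$, then $\mathbb P(\|A\|>1)\le\mathbb E\|A\|_{\rm HS}^2\le1/2$.

If $u\le e^{-n/\varepsilon}$, part (a) gives $\mathbb P(\|A\|>e^{4\varepsilon})\le1/2$ for $n\ge n_0$, and we are done. Otherwise Lemma 7.1 gives
$$\mathbb P(x_1+\dots+x_{2Kn}>1)\le C_3u.\tag{5.1}$$

If $C_3u>(\log n)^{-2K}$, Lemma 3.6 gives
$$\mathbb P(\|A\|\le1)\ge2^{-n}\ge\exp(-C_3(\log n)^{2K}nu),$$
and we are again done. So assume $C_3u\le(\log n)^{-2K}$.

Let $q=\mathbb P(R>\delta)$. Since $K\delta^2\ge1$, the left side of (5.1) is at least $q^K$. Hence
$$q\le(\log n)^{-2}.\tag{5.2}$$

### 5.2. Contribution from light vertices

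Let $B$ be obtained from $A$ by keeping only the entries of modulus greater than $1/\log n$. Let $S$ be obtained from $B$ by keeping only the entries of modulus at most $\delta$.

Call a vertex *heavy* if its row or column in $B$ has norm greater than $\delta$, and *light* otherwise. Let $\Pi$ be the operation that sets all heavy rows and columns to zero, and put $B^h=B-\Pi B$. Since $\Pi B=\Pi S$,
$$A-B^h=(A-B+\mathbb EB)+\Pi(S-\mathbb ES)-\Pi\,\mathbb E(B-S)-(\mathbb EB-\Pi\,\mathbb EB).$$
We bound the four terms in order.

1. The entries are centered, bounded by $2/\log n\le\delta$, and have variance at most $\eta/n$. Chernoff's bound with parameter $(\log n)^2/4$ shows that a given row or column has squared norm above $\delta^2$ with probability at most $\exp(-\delta^2(\log n)^2/8)$. By Lemma 3.5, the norm is at most $C_0\delta$ with probability $1-o(1)$.
2. The entries of $S-\mathbb ES$ are bounded by $2\delta$ and have variance at most $\eta/n$. Its light rows and columns have norm at most $\delta+\sqrt\eta\le2\delta$. By Lemma 3.5, the norm is at most $2C_0\delta$ with probability at least $1-1/n$.
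3. All entries have modulus at most $\eta/(n\delta)$, so the norm is at most $\eta/\delta\le\delta$.
4. By Markov's inequality, with probability at least $9/10$ there are at most $20nq$ heavy vertices. This term then has at most $20n^2q$ nonzero entries, each of modulus at most $\eta\log n/n$. By (5.2), its Hilbert–Schmidt norm is at most $\sqrt{20}\,\eta\le\delta$.

Thus, for $n\ge n_0$,
$$\mathbb P(\|A-B^h\|\le\varepsilon)\ge4/5.\tag{5.3}$$

### 5.3. Contribution from heavy vertices

Consider the graph of nonzero entries of $B^h$. Each of its edges has a heavy endpoint. Let $W$ be the set of heavy vertices whose component has mass greater than $1$.

Deleting $W$ removes all edges of these components. Every other component has Hilbert–Schmidt norm at most $1$. Writing a subscript $W^c$ for the submatrix left after the deletion, we get
$$\|B^h_{W^c}\|\le1.\tag{5.4}$$

We now estimate $\mathbb E|W|$. Let $v\in W$. Grow a tree from $v$ by repeatedly attaching a nearest new heavy vertex of its component along a shortest path. Such a path has at most two edges, because no two light vertices are adjacent. Stop when the tree contains $k$ heavy vertices or all the heavy vertices of the component.

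The tree has fewer than $K$ vertices, and the edges incident to its vertices have total mass greater than $1$. In the first case this mass exceeds $k\delta^2/2\ge1$. In the second case these edges include the whole component.

Put $\pi=\mathbb P(B_{11}\ne0)\le(\log n)^2/n$; we may assume $\pi>0$. Let $y_1,y_2,\dots$ be independent variables with the law of $x_1$ conditioned on $x_1>(\log n)^{-2}$. At most $j!\,n^j$ trees with $j$ edges contain $v$. Each is incident to at most $Kn$ further edges if $j<K$. Therefore
$$\mathbb P(v\in W)\le\sum_{j<K}j!\,(n\pi)^jP_j,\qquad P_j=\mathbb P(y_1+\dots+y_j+x_1+\dots+x_{Kn}>1).$$

A block of $n$ copies of $x_1$ contains a value above $(\log n)^{-2}$ with probability $1-(1-\pi)^n\ge n\pi/(1+n\pi)$. Given this, the first such value has the law of $y_1$. Using $j$ such blocks and $Kn$ further variables in (5.1), we obtain
$$\Big(\frac{n\pi}{1+n\pi}\Big)^jP_j\le C_3u.$$
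It follows that
$$\mathbb E|W|\le2n\,K!\,\big(2(\log n)^2\big)^KC_3u.\tag{5.5}$$

### 5.4. Restoring the deleted vertices

Let $\nu=\lfloor10\,\mathbb E|W|\rfloor$. By (5.3), (5.4) and Markov's inequality, with probability at least $1/2$ we have both $|W|\le\nu$ and $\|A_{W^c}\|\le1+\varepsilon$.

There are at most $(2n+1)^\nu$ vertex sets of size at most $\nu$. So some deterministic set $W_0$ with $|W_0|\le\nu$ satisfies
$$\mathbb P(\|A_{W_0^c}\|\le1+\varepsilon)\ge\tfrac12(2n+1)^{-\nu}.$$

The other entries of $A$ form two blocks: the rows in $W_0$, and what remains of the columns in $W_0$. These blocks are independent of each other and of $A_{W_0^c}$. Apply Lemma 3.6 to the first block and to the transpose of the second. This gives
$$\mathbb P\big(\|A\|\le1+\varepsilon+2\sqrt{8\eta}\big)\ge\tfrac12(4n+2)^{-\nu}.$$
Since $1+\varepsilon+2\sqrt{8\eta}\le e^{4\varepsilon}$, the bound (5.5) proves Proposition 3.1(b). ∎

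## 6. Rate functions

*Proof of Corollary 1.4.* In both statements, one bound follows from (1.1) at level $s\lambda_n$. For the other, apply Theorem 1.2 or 1.3 at level $s\lambda_n/(1+2\varepsilon)$. The factors $C$ and $(\log n)^C$ are $n^{o(1)}$, and $e^{-n/\varepsilon}$ is negligible. This gives the claimed bounds with $I(s/(1+2\varepsilon))$ in place of $I(s)$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1.5.* Fix a small $\varepsilon<c$ and put $t'=t/(1+2\varepsilon)$. The weights are centered with finite variance and $t'^2/d\to\infty$. So, for any $\eta$, the level $t'$ is $\eta$-admissible for large $n$.

We have $J(t')\sim(1+2\varepsilon)^{-(\alpha\wedge2)}J(t)$ and $e^{-n/\varepsilon}\le e^{-J(t)}$. Lemma 7.3 applies to both $t$ and $t'$. In case 1, (1.1) and Theorem 1.2 give
$$ne^{-(1+o(1))J(t)}\le\mathbb P(\|Z\|\ge t)\le ne^{-(1+o(1))J(t')}.$$
In case 2, (1.1) and Theorem 1.3 give the same two bounds for $-\log\mathbb P(\|Z\|\le t)$. Take logarithms and let $\varepsilon\to0$. ∎

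*Proof of Corollary 1.6.* For $\alpha\le2$, we have $\lambda_n^2/d\to\infty$ and $J(s\lambda_n)=s^\alpha\log n$.

For $\alpha>2$, put $\omega=(\log n)/d\to\infty$. Then $\lambda_n^2/d=b_\alpha^2\,\omega(\log\omega)^{2/\alpha-1}\to\infty$, and $\log(s^2\lambda_n^2/d)\sim\log\omega$. Hence $J(s\lambda_n)\sim s^2\log n$.

In both cases, Lemma 7.3 and the observation after Definition 1.1 verify the hypotheses of Corollary 1.4. ∎

## 7. Appendix

### 7.1. Comparison of sums of different lengths

Let $\Sigma_\Lambda=x_1+\dots+x_{\mathcal N}$, where $\mathcal N$ is an independent Poisson variable of mean $\Lambda n$.

**Lemma 7.1.** Let $\Lambda\ge1$. There are $\eta,C>0$, depending only on $\varepsilon$ and $\Lambda$, such that (3.1) implies
$$\mathbb P(\Sigma_\Lambda>1)\le C(u+e^{-n/\varepsilon}).$$
For integer $\Lambda\ge4$, the same holds for $\mathbb P(x_1+\dots+x_{\Lambda n}>1)$.

*Proof.* Suppose $\Sigma_\Lambda>1$. Select summands in decreasing order until their sum first exceeds $1-\varepsilon$. Let $\tau$ be the last one selected, and put $N=\lceil1/\tau\rceil$.

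At most $N$ summands are selected, and each is at least $1/N$. The other summands are at most $\tau\le2/N$, and their sum exceeds $\varepsilon-2/N$.

Let $E_N$ be the event that the summands of $\Sigma_\Lambda$ not exceeding $2/N$ have sum greater than $\varepsilon-2/N$. Take a union bound over the selected indices and use
$$\binom rj\mathbb P(\mathcal N=r)=\frac{(\Lambda n)^j}{j!}\,\mathbb P(\mathcal N=r-j).$$
This gives
$$\mathbb P(\Sigma_\Lambda>1)\le\sum_{N\ge1}g_N\,\mathbb P(E_N),\qquad g_N=\sum_{j=1}^N\frac{(\Lambda n)^j}{j!}\,p_{j,N},$$
where
$$p_{j,N}=\mathbb P\big(x_1,\dots,x_j\ge1/N,\ x_1+\dots+x_j>1-\varepsilon\big).$$

Define $s$ by $s\varepsilon=\log\Lambda+3+1/\varepsilon$, and take $\eta\le e^{-2s}/\Lambda$. By convexity, $e^{sy}-1\le e^{2s}y$ on $[0,2]$. Chernoff's bound with parameter $sN$ yields
$$\mathbb P(E_N)\le\exp\big(2s-s\varepsilon N+\Lambda\eta e^{2s}N\big)\le e^{2s}(e^2\Lambda)^{-N}e^{-N/\varepsilon}.$$

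Let $\pi_N=\mathbb P(x_1\ge1/N)\le N\eta/n$. For every $N$, we have $g_N\le e^{\Lambda n\pi_N}\le e^N$.

For $N\le n$ there is a better bound. The events that exactly $j$ of $x_1,\dots,x_n$ are at least $1/N$ are disjoint. Also $\binom nj\ge e^{-j}n^j/j!$ and $(1-\pi_N)^n\ge e^{-2n\pi_N}\ge e^{-N}$. Hence
$$u\ge\sum_{j=1}^N\binom nj(1-\pi_N)^{n-j}p_{j,N}\ge(e^2\Lambda)^{-N}g_N .$$

Combining these estimates,
$$\mathbb P(\Sigma_\Lambda>1)\le e^{2s}\Big(u\sum_{N\le n}e^{-N/\varepsilon}+\sum_{N>n}e^{-N/\varepsilon}\Big)\le e^{2s}(u+e^{-n/\varepsilon}).$$

For the last assertion, Chebyshev's inequality shows that a Poisson variable of mean $2\Lambda n$ is at least $\Lambda n$ with probability at least $1/2$. So $\mathbb P(x_1+\dots+x_{\Lambda n}>1)\le2\,\mathbb P(\Sigma_{2\Lambda}>1)$. ∎

**Lemma 7.2.** Let $\Lambda\ge1$. There are $\eta,C>0$, depending only on $\varepsilon$ and $\Lambda$, such that under (3.1), for all $L\ge1$,
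$$\sum_{r\ge1}\frac{(\Lambda Ln)^r}{r!}\,\mathbb E\big[x_1\cdots x_r\mathbf 1_{x_1+\dots+x_r>1}\big]\le Ce^{3\varepsilon L}(u+e^{-n/\varepsilon}).$$

*Proof.* If numbers in $[0,1]$ have sum greater than $1$, some subset of them has sum in $(1,2]$. A union bound over this subset shows that the left side is at most
$$e^{\Lambda\eta L}\sum_{j\ge1}\frac{(\Lambda n)^j}{j!}\,\mathbb E\Big[\mathbf 1_{1<x_1+\dots+x_j\le2}\prod_{i\le j}Lx_i\Big].$$
Use $y\le\varepsilon^{-1}e^{\varepsilon y}\min\{1,y\}$ with $y=Lx_i$, and put $\Lambda'=\Lambda/\varepsilon$. The last expression is at most
$$e^{\Lambda\eta L+2\varepsilon L}\sum_{j\ge1}\frac{(\Lambda'n)^j}{j!}\,\mathbb E\Big[\mathbf 1_{x_1+\dots+x_j>1}\prod_{i\le j}\min\{1,Lx_i\}\Big].$$

Let $\widetilde\Sigma\le\Sigma_{\Lambda'}$ be obtained by keeping each summand $x$ of $\Sigma_{\Lambda'}$ independently with probability $\min\{1,Lx\}$. By Poisson thinning, the series equals
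$$\exp\big(\Lambda'n\,\mathbb E\min\{1,Lx_1\}\big)\,\mathbb P(\widetilde\Sigma>1)\le e^{\Lambda'\eta L}\,\mathbb P(\Sigma_{\Lambda'}>1).$$
Take $\eta\le\varepsilon/(2\Lambda')$ and apply Lemma 7.1. ∎

### 7.2. Tail estimates for a row with Weibull weights

**Lemma 7.3.** Under (1.2) and (1.3), the norm $R$ of a row of $Z$ satisfies $-\log\mathbb P(R>t)\sim J(t)$.

*Proof.* Write $Y$ for a single weight and $J$ for $J(t)$. If $t$ stayed bounded along a subsequence, then $d\ge n^{-o(1)}$ would give $J=o(\log n)$ there. So $t\to\infty$. For large $n$ we have $d\le t^2$ and $J\ge t^{\alpha\wedge2}$, and hence
$$\log t+|\log d|=o(J).\tag{7.1}$$
Fix $\theta\in(0,1)$. By (1.2), $C_\theta=\mathbb E\big[(1+|Y|^2)e^{\theta|Y|^\alpha}\big]$ is finite.

*Case $\alpha\le2$.* A single large entry gives
$$\mathbb P(R>t)\ge\tfrac12\min\{1,d\,\mathbb P(|Y|>t)\}=e^{-(1+o(1))J}.$$
For the upper bound, put $s=\theta t^{\alpha-2}$. On $\{|Y|\le t\}$ we have $e^{s|Y|^2}-1\le s|Y|^2e^{\theta|Y|^\alpha}$. Truncation at $t$ and Chernoff's bound give
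$$\mathbb P(R>t)\le d\,\mathbb P(|Y|>t)+\exp(-st^2+C_\theta ds)\le e^{-(\theta-o(1))J}.$$
Let $\theta\to1$.

*Case $\alpha>2$.* Put $g=\log(t^2/d)\to\infty$. The minimum
$$\kappa=\min_{y>0}\frac{g+y^\alpha}{y^2}$$
is attained at $y_*=(2g/(\alpha-2))^{1/\alpha}$ and equals $b_\alpha^{-2}g^{1-2/\alpha}$. Thus $J=\kappa t^2$. Since $\kappa|Y|^2\le g+|Y|^\alpha$, Chernoff's bound gives
$$\mathbb P(R>t)\le\exp\big(-\theta\kappa t^2+C_\theta\,d\,e^{\theta g}\big).$$
Here $de^{\theta g}=t^2e^{-(1-\theta)g}=o(J)$. Letting $\theta\to1$ proves the upper bound.

For the lower bound, let $k=\lceil t^2/y_*^2\rceil$. We have $t^2/y_*^2=(1-2/\alpha)J/g$. This tends to infinity by (7.1) and is $o(n)$ by (1.3). Also $k\le t^2$ for large $n$.

Choose $k$ disjoint blocks of $\lfloor n/k\rfloor$ entries in the row. Each block contains an entry of modulus greater than $y_*$ with probability at least
$$\tfrac12\min\Big\{1,\frac d{2k}\,\mathbb P(|Y|>y_*)\Big\}\ge\tfrac14e^{-g}\,\mathbb P(|Y|>y_*)=e^{-(1+o(1))(g+y_*^\alpha)}.$$
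If all $k$ blocks do, then $R>t$. Since $k(g+y_*^\alpha)\sim J$, we get $\mathbb P(R>t)\ge e^{-(1+o(1))J}$. ∎

## References

[AB] F. Augeri and A. Basak, *Large deviations of the largest eigenvalue of supercritical sparse Wigner matrices*, arXiv:2304.13364.

[ADK] J. Alt, R. Ducatez and A. Knowles, *Extremal eigenvalues of critical Erdős–Rényi graphs*, Ann. Probab. 49 (2021).

[AT] A. Auffinger and S. Tang, *Extreme eigenvalues of sparse, heavy tailed random matrices*, Stochastic Process. Appl. 126 (2016).

[BBG] B. B. Bhattacharya, S. Bhattacharya and S. Ganguly, *Spectral edge in sparse random graphs: upper and lower tail large deviations*, Ann. Probab. 49 (2021).

[BBK] F. Benaych-Georges, C. Bordenave and A. Knowles, *Spectral radii of sparse random matrices*, Ann. Inst. Henri Poincaré Probab. Stat. 56 (2020). Statement numbers refer to arXiv:1704.02945.

[BSS] J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).

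[GHN] S. Ganguly, E. Hiesmayr and K. Nam, *Spectral large deviations of sparse random matrices*, arXiv:2206.06954.

[GN] S. Ganguly and K. Nam, *Large deviations for the largest eigenvalue of Gaussian networks with constant average degree*, arXiv:2102.08364.

[H] H. Han, *Large deviations for the largest singular value of sparse non-Hermitian matrices*, arXiv:2406.09851.

[KS] M. Krivelevich and B. Sudakov, *The largest eigenvalue of sparse random graphs*, Combin. Probab. Comput. 12 (2003).

[LHY] R. Latała, R. van Handel and P. Youssef, *The dimension-free structure of nonhomogeneous random matrices*, Invent. Math. 214 (2018).

[LLV] C. M. Le, E. Levina and R. Vershynin, *Concentration and regularization of random graphs*, Random Structures Algorithms 51 (2017).

[M] R. Meller, *Two-sided estimates for the spectral norm of matrices with independent entries*, arXiv:2612.28522.

[S] Y. Seginer, *The expected norm of random matrices*, Combin. Probab. Comput. 9 (2000).

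[SV] N. Srivastava and R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, Ann. Probab. 41 (2013).

[TY] K. Tikhomirov and P. Youssef, *Outliers in spectrum of sparse Wigner matrices*, Random Structures Algorithms 58 (2021).
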